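# Pauli Measurements Are Near-Optimal for LOCC Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ laboratories share an unknown $N$-qubit state, one qubit each. They may store their shares of all copies, measure them collectively, and communicate classically. We show that this does not improve on the $O(10^N/\varepsilon^2)$ copies used by Pauli measurements. Let $d=2^N$ and $\varepsilon=d^{-\alpha}$, for an arbitrarily small constant $\alpha>0$. Every protocol with $\mathrm{poly}(d)$ rounds needs $10^{N-o(N)}/\varepsilon^2$ copies to reach trace distance $\varepsilon$. If each laboratory measures each batch of copies only once, we prove the tight bound $\Omega(10^N/\varepsilon^2)$ for all $\varepsilon$ below a constant, whatever the batch sizes.

## 1 Introduction

In quantum tomography we receive $n$ copies of an $N$-qubit state $\rho$ of dimension $d=2^N$. We must output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$, with probability at least $0.9$. Picture the qubits as an $n\times N$ grid with one row per copy. The cost depends on which qubits a measurement may entangle.

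- Measurements on the whole grid need $\Theta(4^N/\varepsilon^2)$ copies [HHJ+17, OW16].
- Measurements on single rows need $\Theta(8^N/\varepsilon^2)$ copies [KRT17, CHL+23].
- For single cells, Pauli measurements use $O(10^N/\varepsilon^2)$ copies [Yu20, dGK24, ADLY25a]. Acharya, Dharmavarapu, Liu and Yu proved a lower bound of $\Omega(10^N/(\sqrt N\varepsilon^2))$ [ADLY25b].

This leaves the columns. They are the natural model for a quantum network whose nodes have good memories but no quantum links. Column measurements can be very powerful: Bell sampling is one, and it gives an exponential advantage for estimating the magnitudes of Pauli expectations [HKP21].

> Does entanglement across copies help tomography when there is no entanglement across qubits?

Interaction adds a second difficulty. The unknown copies are themselves entangled, so the nodes might spend some of them on a better measurement of the others.

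> Is $10^N$ the copy complexity of tomography by local operations and classical communication (LOCC)?

### 1.1 Our results

Lab $i$ holds the $i$-th qubit of every copy. Memories and message lengths are unrestricted.

**Theorem 1.1.** Fix constants $\alpha,C>0$ and let $\varepsilon=d^{-\alpha}$. Every LOCC protocol with at most $d^C$ rounds that learns all $N$-qubit states to trace distance $\varepsilon$ needs
$$n\ge \frac{10^{N-o(N)}}{\varepsilon^2}.$$

A *one-pass* protocol splits the copies into batches of any size, and each lab measures its share of a batch once. Every choice may depend on all earlier outcomes.

**Theorem 1.2.** There is a constant $\varepsilon_0>0$ such that, for all $N$ and $\varepsilon\le\varepsilon_0$, every one-pass protocol needs $n=\Omega(10^N/\varepsilon^2)$ copies.

Batches of size one recover the model of [ADLY25b], so Theorem 1.2 also removes their factor $\sqrt N$. Taking $\alpha$ small in Theorem 1.1 gives the following.

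**Corollary 1.3.** No LOCC protocol with $\mathrm{poly}(d)$ rounds performs tomography with $c^N\mathrm{poly}(1/\varepsilon)$ copies for a constant $c<10$.

We do not settle interactive protocols at constant $\varepsilon$, or with superpolynomially many rounds in $d$.

### 1.2 Our techniques

**Positivity in place of product structure.** Once the other copies are taken into account, a column measurement no longer acts on a given copy as a product operator. On our hard states it still stays positive under all partial transposes. This suffices to bound the information per copy.

**Weak entanglement stays in small clusters.** A state close to $I/d$ is a mixture in which only a sparse, hidden set of copies is nontrivial. We show that, whatever the protocol does, these copies split into clusters of bounded size. Each cluster affects the others only through low-degree observables. This limits the use of the copies as a resource.

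### 1.3 Related works

Joint measurements on at most $k$ copies need $\Theta(d^3/(\varepsilon^2\sqrt{\min\{k,d^2\}}))$ copies; see [CLL24, KLMR26], and [NZ26] for low rank. These bounds use no locality, and they fall to $d^2/\varepsilon^2$ for large memories. Matsumoto studied the fixed-dimension asymptotics of LOCC estimation [Mat10]. Li, Wang and Zheng studied collective local measurements for state discrimination [LWZ26]. A classical relative of our problem is the interactive estimation of correlations [HLPS19].

Several of our ingredients have earlier sources.

- The hard case adapts the high-weight Pauli perturbations of [ADLY25a, ADLY25b].
- Bounding tomography through Fisher information goes back to [GM00].
- Averaging over spin flips is familiar from shadow enumerators [Rai99].
- Expanding noisy states over classical labels follows [BCJ+99].
- Revealing random coordinates to remove correlations is the pinning method [Mon08, RT12, BH13].
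- Fixing a few heavy coordinates of a high-entropy distribution is standard in lifting theorems [GLM+16].

**Organization.** Section 2 explains why ten persists, and Section 3 outlines the obstacles. Section 4 collects tools, and Section 5 builds the hard case. Section 6 proves Theorem 1.2. Sections 7 and 8 prove Theorem 1.1.

## 2 Why still ten?

Write $\rho_\theta=(I+H_\theta)/d$ with $H_\theta=\sum_{P\ne I}\theta_PP$, summing over Pauli operators. Let $\mathcal P_S$ be the set of $3^{|S|}$ Paulis with support exactly $S\subseteq[N]$. For a given protocol, let $\mathcal I_P(\theta)$ be the Fisher information of its transcript about $\theta_P$, and put $\mathcal I_S=\sum_{P\in\mathcal P_S}\mathcal I_P$.

If $\mathcal I_S=O(n)$ for every $S$, the Cramér–Rao bound suggests a total squared error of order $\sum_S9^{|S|}/n=10^N/n$. Section 5 makes this rigorous. Our task is therefore to bound $\mathcal I_S$.

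The *flip* of a qubit fixes $I$ and negates $X,Y,Z$. It is transposition followed by conjugation by $Y$. Let $\|A\|_*$ be the largest operator norm of $A$ after flipping any subset of its qubits.

**Lemma 2.1.** Let $\mathcal E$ be a linear map on the operators of some qubits, with $\mathcal E(I)\succ0$. Suppose $\mathcal E$ is completely positive, and remains so when any subset of its input qubits is first flipped. Then for every $S$,
$$\sum_{P\in\mathcal P_S}\big(\mathcal E(I)^{-1/2}\mathcal E(P)\mathcal E(I)^{-1/2}\big)^2\preceq I .$$

*Proof.* Restrict $\mathcal E$ to the qubits in $S$. Its Choi matrix $\sum_PP^{\mathsf T}\otimes\mathcal E(P)$ stays positive after flipping any $T\subseteq S$. The average over $T$ is $I\otimes\mathcal E(I)$. The average with signs $(-1)^{|T|}$ is $W=\sum_{P\in\mathcal P_S}P^{\mathsf T}\otimes\mathcal E(P)$. Hence $\pm W\preceq I\otimes\mathcal E(I)$. Conjugate by $\mathcal E(I)^{-1/2}$, square, and take the normalized trace over the first factor. ∎

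We apply the lemma to maps
$$\mathcal E(A)=\operatorname{Tr}_V[M(A\otimes\mathbf R)].\tag{1}$$
Here $V$ is a set of labs and $M$ is a product of positive operators, one for each lab in $V$. The operator $A$ acts on one copy. The operator $\mathbf R$ is a product, over the other copies, of operators $I+H'$ with $\|H'\|_*\le1/2$. Flipping lab $i$ in $A$ is equivalent to flipping all of that lab's qubits in $M$ and $\mathbf R$. Both remain positive, so the hypothesis holds.

## 3 Why is interaction a problem?

This section is informal. The score of a transcript is a sum of one vector per copy, and Lemma 2.1 bounds each vector. A collective advantage can come only from their cross terms. In a one-pass protocol the last lab has not yet touched its qubits, which makes the cross terms vanish. With interaction no such lab exists.

We also cannot replace the copies by shared randomness, since separable states are very rare even near $I/d$ [AS06]. Instead we reveal a sparse set of *active* copies, together with classical descriptions of a few qubits in each lab. We then prove that, for most labs, the state of a small cluster hardly depends on the other active copies.

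For one lab this gives only modest precision. But an observable involving $k$ labs picks up $k$ small factors. So only low-degree observables pass between clusters, and there are only $\mathrm{poly}(N)$ of these.

Pairs inside a cluster remain. If every lab finds the same two copies in a singlet, the pair has a correlation of size $3^{|S|}$. We use optional stopping to show that a protocol cannot bias such pairs.

## 4 Preliminaries

**Protocols.** In each round, a lab determined by the transcript applies an instrument with finitely many outcomes and broadcasts the result. The transcript $x_t$ after $t$ rounds has POVM element $M_{x_t}=\bigotimes_iM_{i,x_t}$ with $M_{i,x_t}\succeq0$. A round changes only the speaker's factor, and the possible new factors sum to the old one.

Fisher information cannot decrease when more is revealed. It adds over adaptively chosen measurements of fresh copies. Unmarked norms of operators are operator norms, and $|\cdot|$ of a vector is its Euclidean norm.

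**Fact 4.1** (van Trees inequality [GL95]). Let the prior density $f$ have compact support and Lipschitz square root. Every estimator satisfies
$$\mathbb E(\hat\theta_P-\theta_P)^2\ge\Big(\mathbb E\,\mathcal I_P(\theta)+\int(\partial_Pf)^2/f\Big)^{-1}.$$

**Fact 4.2** ([BBvH23]). Let $A_l$ be Hermitian $d\times d$ matrices, orthogonal in the Hilbert–Schmidt inner product. Put $\sigma^2=\|\sum_lA_l^2\|$ and $v=\max_l\|A_l\|_{\rm HS}$. For independent standard Gaussians $g_l$,
$$\mathbb E\Big\|\sum_lg_lA_l\Big\|\le2\sigma+O\big(\sqrt{v\sigma}\,(\log d)^{3/4}\big).$$

A random set *of density $p$* contains each element independently with probability $p$.

**Fact 4.3** (Park–Pham [PP24]). There is a universal constant $C$ with the following property. Let $\mathcal W$ be an increasing family of subsets of a set of size at most $n$. Suppose a random set of density $p$ belongs to $\mathcal W$ with probability at most $1/2$. Then there is a family $\mathcal G$, called a *cover*, such that every member of $\mathcal W$ contains a member of $\mathcal G$, and
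$$\sum_{K\in\mathcal G}\Big(\frac{p}{C\log 2n}\Big)^{|K|}\le\frac12 .$$

**Lemma 4.4** (energy inequality, cf. [Gar73]). Let $a_l\ge0$ be adapted to a filtration $\mathcal F_l$, with $\mathbb E[\sum_{l'\ge l}a_{l'}\mid\mathcal F_l]\le c$ for all $l$. Then $A=\sum_la_l$ exceeds $cN^2$ with probability at most $2e^{-N^2/2}$. The same holds for averages and conditional expectations of such sums.

*Proof.* We have $A^k\le k!\sum_{l_1\le\dots\le l_k}a_{l_1}\cdots a_{l_k}$. Conditioning successively gives $\mathbb EA^k\le k!c^k$, so $\mathbb Ee^{A/2c}\le2$. Apply the inequalities of Jensen and Markov. ∎

For a martingale of probability vectors, the lemma applies with $c=3$ to the squared increments and to their conditional expectations.

## 5 The hard case

**Lemma 5.1.** There are universal constants $c,C_1>0$ with the following property. Suppose a protocol learns every state to trace distance $\varepsilon\le c$. Suppose also that $\mathcal I_S(\theta)\le\Gamma$ for all $S\neq\emptyset$ whenever $\|H_\theta\|_*\le C_1\varepsilon$. Then $\Gamma\ge c\,10^N/\varepsilon^2$.

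*Proof.* Let $s$ be a large constant multiple of $\varepsilon$. Let $\varphi$ be the density of independent centered Gaussians $\theta_P$ with variance $s^2\pi_P$, where $\pi_P=3^{|S|}/(10^N-1)$ for $P\in\mathcal P_S$. Note that $\sum_P\pi_P=1$.

In Fact 4.2 we have $\sigma=s$ and $v^2\le2(0.6)^Ns^2$, so $\mathbb E\|H_\theta\|=O(s)$. The norm is $v$-Lipschitz in the standardized coordinates, and flips preserve the law of $H_\theta$. Gaussian concentration and a union bound over the $2^N$ flips give a universal $c_1\ge1$ with $\Pr[\|H_\theta\|_*\le c_1s]\ge1/2$.

Take the prior $f\propto\varphi\chi^2$, where
$$\chi=\min\Big\{1,\big(2-\|H_\theta\|_*/(c_1s)\big)_+\Big\}.$$
The normalizing constant is at least $1/2$, and $|\partial_P\chi|\le1/s$. Therefore $\int(\partial_Pf)^2/f\le20/(s^2\pi_P)$.

Suppose the protocol has $\mathcal I_S\le10^N/s^2$ on the support of $f$, for every $S\ne\emptyset$. Fact 4.1 and Cauchy–Schwarz within each $\mathcal P_S$ give
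$$\mathbb E|\hat\theta-\theta|^2\ge\sum_{S\ne\emptyset}\frac{9^{|S|}}{21\cdot10^N/s^2}\ge\frac{s^2}{24}.\tag{2}$$

On the other hand, a constant number of repetitions achieves error $3\varepsilon$ with any desired constant failure probability $\beta$. This multiplies $\Gamma$ by a constant. Let $\rho_{\hat\theta}$ be the state in the support of the prior that is closest to the output. Then
$$|\hat\theta-\theta|^2\le\|H_{\hat\theta}-H_\theta\|\cdot\|\rho_{\hat\theta}-\rho_\theta\|_1 .$$
This is at most $24c_1s\varepsilon$ on success, and at most $16c_1^2s^2$ always. For small $\beta$ and large $s/\varepsilon$, we contradict (2). Hence $\Gamma=\Omega(10^N/s^2)$. ∎

## 6 One pass

*Proof of Theorem 1.2.* By Lemma 5.1 and additivity over batches, it suffices to show that a batch of $n$ copies has $\mathcal I_S(\theta)\le6n$ whenever $\|H_\theta\|_*\le1/4$.

We have $\rho_{\theta+\phi}=\frac12\rho_{2\theta}+\frac12\rho_{2\phi}$. Reveal the random set $D$ of copies prepared in the second component, and differentiate at $\phi=0$.

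Pause the protocol when exactly one lab $i\in S$ has yet to measure. Let $x$ be the transcript so far, and $V$ the set of labs that have measured. Up to normalization, the remaining labs hold $\tau_x=I\otimes\tau'_x$, where the identity acts on their shares of the copies in $D$.

Write $P=\sigma\otimes P'$, with $\sigma$ on lab $i$ and $P'\in\mathcal P_{S\setminus i}$. With the same normalization,
$$\partial_P\tau_x=2\sum_{j\in D}\sigma_j\otimes\mathcal E_j(P'),$$
where $\mathcal E_j$ has the form (1) and $\mathcal E_j(I)=\tau_x'$.

Put $\Lambda_P=\tau_x^{-1/2}(\partial_P\tau_x)\tau_x^{-1/2}$. For any POVM element $E$, Cauchy–Schwarz gives
$$\operatorname{Tr}(E\,\partial_P\tau_x)^2\le\operatorname{Tr}(E\tau_x)\operatorname{Tr}(E\tau_x^{1/2}\Lambda_P^2\tau_x^{1/2}).$$
So $\mathcal I_P\le\mathbb E_D\sum_x\operatorname{Tr}(\tau_x\Lambda_P^2)$, however the protocol continues.

Expand $\Lambda_P^2$. The terms with $j\ne j'$ contribute zero, since $\sigma_j\sigma_{j'}$ is traceless. For each $j$ and each of the three choices of $\sigma$, Lemma 2.1 bounds the sum over $P'$ by $4\operatorname{Tr}\tau_x$. Thus $\mathcal I_S\le12\,\mathbb E|D|=6n$. ∎

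## 7 Small clusters: the missing piece

Fix constants $\zeta,C_0>0$, and an $r$-round protocol with $n,r\le d^{C_0}$. From now on $N$ is large, and constants may depend on $\zeta$ and $C_0$. Put
$$\lambda=d^{-\zeta},\quad b=\lambda^6,\quad p=\lambda^{13},\quad\gamma=\frac1{8N},\quad\nu=d^{-4C_0-4}.$$
Fix $H=H_\theta$ with $\|H\|_*\le\lambda^{27}$. Choose a constant integer $m$ with $n\lambda^m\le\nu$.

### 7.1 Side information

**Types.** Let $\kappa=p^2/(1-p)$. Independently give each copy $a$ a type and an operator $R_a$:

| type | probability | $R_a$ |
|---|---|---|
| $+$ | $p/(1-p)$ | $I+H/\kappa$ |
| $-$ | $p$ | $I-H/\kappa$ |
| $0$ | $p$ | $I$ |
| inactive | the remainder | $I$ |

Then $\mathbb ER_a=I+H$, so this is a way of preparing $\rho_\theta$. Let $J$ be the set of copies of the first three types, which we call *active*.

**Pins.** Let $B(s)$ denote a random subset of $[n]$ of density $1-e^{-s}$. These sets form an increasing process, and a union of independent ones has the sum of their parameters. Independently for each lab $i$, draw:

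- a level $s_i$, uniform in $[\gamma,2\gamma]$, and a set $B_i\sim B(s_i)$;
- a set $F_i$ containing each copy of type $+$ independently with probability $p$.

The qubits of lab $i$ in the copies $\Pi_i=B_i\cup F_i$ are *pinned*. Let $h=\lceil N/\sqrt{\log N}\rceil$. An *overflow* occurs if some copy has more than $h$ pinned qubits. This has probability at most $n/h!\le\nu$.

**Labels.** A label is one of the six operators $u=I\pm\sigma/2$ with $\sigma\in\{X,Y,Z\}$. Its dual is $u^\vee=I\pm6\sigma$. For an operator $A$ and a set $\Omega$ of its qubits, take products of uniformly random labels on $\Omega$. Checking on Paulis shows that
$$A=\mathbb E_u[u\otimes A(u)],\qquad A(u)=2^{-|\Omega|}\operatorname{Tr}_\Omega[u^\vee A].\tag{3}$$
Moreover $I(u)=I$ and $\|A(u)\|\le6^{|\Omega|}\|A\|$.

If $\Omega$ has at most $2h$ qubits in each copy, then $\|R_a(u_a)-I\|_*\le6^{2h}\lambda\le1/2$. So, given the types and $\Omega$,
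$$\Pr(x_t,u)=6^{-|\Omega|}d^{-n}\operatorname{Tr}\Big[M_{x_t}\bigotimes_a\big(u_a\otimes R_a(u_a)\big)\Big]\tag{4}$$
is a probability distribution. By (3), summing out some labels gives the same formula for the smaller set $\Omega$.

The *side information* $y$ consists of the levels, the types, the sets $\Pi_i$, and the labels of the pinned qubits. On overflow no labels are drawn.

In the analysis we also label all qubits of a bounded set $U$ of labs. To bound the probability that there is no overflow and some event about $U$ occurs, we may then ignore the pins of the other labs.

Let $Q_{i,t}(u)\propto\operatorname{Tr}[M_{i,x_t}\bigotimes_au_a]$ be a distribution on the $n$ labels of lab $i$. Under $Q_{i,t}$, each value of a label has probability at least $1/12$ given any other labels.

**Lemma 7.1.**

(a) Label only lab $i$. Given $x_t$, $F_i$ and $u_{F_i}$, its labels have law $Q_{i,t}(\cdot\mid u_{F_i})$. Given $F_i$, the set $J\setminus F_i$ has a fixed density at most $4p$ in $[n]\setminus F_i$. It is independent of the labels, the transcript and $(s_i,B_i)$.

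(b) Condition on the whole transcript, the levels, the sets $\Pi_i$ and the pinned labels, with no overflow. Then $\Pr[K\subseteq J]\le(O(p))^{|K|}$ for all $K$.

*Proof.* (a) A copy outside $F_i$ has each active type with the same weight $p$, and the three operators sum to $3I$. So, after summing over types, every copy outside $F_i$ carries the identity whether or not it is in $J$. Formula (4) then factors into $Q_{i,t}(u)$ and a function of $(x_t,F_i,u_{F_i})$.

(b) Change one copy from an active type to inactive. The trace in (4) drops by at most a factor of two. The probability of that copy's pattern of pins drops by at most a factor $(1+2p/\gamma)^N\le2$. The probability of its type grows by a factor $\Omega(1/p)$. Apply this to each element of $K$. ∎

The sets $F_i$ exist for the sake of (a). They absorb the bias between the types $+$ and $-$, separately for each lab.

### 7.2 Hiding a sparse set

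**Lemma 7.2.** Let $J,Y$ be independent random sets of densities $p_1,p_2\in(0,1/2]$. Let $\Lambda\ge8$ and $L>0$, and let $\phi$ map sets to $[0,1]$. With probability at least $1-e^{-L}$ over $J$, there is $K\subseteq J$ with $|K|\le2L/\ln(\Lambda/e)$ and
$$\mathbb E_Y\,\phi((J\setminus K)\cup Y)\le2\,\mathbb E\,\phi(J\cup Y)+2\sqrt{2\Lambda Lp_1/p_2}.$$
The expectation on the right is over both $J$ and $Y$.

*Proof.* Suppose failure has probability more than $e^{-L}$, and condition $J$ on failure. Let $w_a$ be the conditional probability that $a\in J$, given the earlier coordinates. Let $D_a$ be the relative entropy of $\mathrm{Bernoulli}(w_a)$ from $\mathrm{Bernoulli}(p_1)$. The chain rule gives $\mathbb E\sum_aD_a\le L$.

Call $a$ heavy if $w_a>\Lambda p_1$, and let $K$ consist of the heavy elements of $J$. For heavy $a$ we have $D_a\ge w_a\ln(\Lambda/e)$. By Markov's inequality, $K$ obeys the size bound with probability at least $1/2$.

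Let $w'_a=0$ for heavy $a$, and $w_a'=w_a$ otherwise. In both cases $(w_a'-p_1)^2\le2\Lambda p_1D_a$. For $a$ that are not heavy, this follows from $D_a\ge(w_a-p_1)^2/(2\max\{w_a,p_1\})$.

Given the earlier coordinates of $J$, the element $a$ lies in $(J\setminus K)\cup Y$ with probability $p_2+(1-p_2)w_a'$. Compare this set with the unconditioned $J\cup Y$. By the $\chi^2$ bound on each coordinate, the chain rule and convexity, their relative entropy is at most
$$\frac2{p_2}\,\mathbb E\sum_a(w_a'-p_1)^2\le\frac{4\Lambda Lp_1}{p_2}.$$
By Pinsker's inequality, the conditioned mean of $\phi((J\setminus K)\cup Y)$ is at most half the claimed bound. But failure forces it to exceed half the claimed bound. ∎

### 7.3 Most labs are good

Fix a lab $i$, a time $t$, and a set $c$ of at most $m$ copies. Let $q(K)$ be the vector of conditional probabilities of $u_c$ given $u_K$, under $Q_{i,t}$. Define
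$$\Phi_t(K)=\mathbb E_{Q_{i,t}}\Big[\big|q(\Pi_i\cup(K\setminus c))-q(\Pi_i)\big|^2\ \Big|\ u_{\Pi_i}\Big].$$
This is increasing in $K$, and it depends only on $x_t$, $\Pi_i$ and $u_{\Pi_i}$.

- Lab $i$ is *calm* for $(c,t)$ if $\mathbb E_{K\sim B(b)}\Phi_t(K)\le\lambda^2/16$.
- It is *good* for $(c,t)$ if it is calm and some $K\subseteq J\setminus c$ with $|K|\le m'$ satisfies
$$\big|q(\Pi_i\cup(J\setminus c))-q(\Pi_i\cup K)\big|\le\lambda .$$

The constant $m'$ is chosen in the next lemma.

**Lemma 7.3.** There are constants $m',k_0$ such that the following holds for every bounded set $U$ of labs. With probability $1-O(\nu)$, for all $(c,t)$, fewer than $k_0$ labs in $U$ fail to be good.

*Proof.* Choose $L=\Theta(N)$ with $e^{-L}(r+1)(n+1)^m\le\nu$. Fix $i,c,t$. We claim that, outside an event of probability $O(e^{-L})$ determined by $(x_t,F_i,u,J)$, lab $i$ is good with probability at least $1-\lambda$ over $(s_i,B_i)$.

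There are at most $2^m$ possible values $c_0$ of $B_i\cap c$. We treat each one and add up the failure probabilities. Put
$$g(B)=q\big(F_i\cup c_0\cup(B\setminus c)\big).$$
By Lemma 7.1(a), $g(B(s))$ is a martingale in $s$.

Fix a step $\beta\le2b$ and an interval of length $\gamma$. Group the points $s$ of the interval by their residue modulo $\beta$, and apply Lemma 4.4 along each progression. Outside an event of probability $2e^{-N^2/2}$ determined by $(x_t,F_i,u)$, we get
$$\mathbb E_{s,B}\,\big|g(B(s+\beta))-g(B(s))\big|^2\le3N^2\beta/\gamma=N^{O(1)}\lambda^6,\tag{5}$$
where $s$ is uniform in the interval.

The same bound holds for the conditional variance of the increment. For $\beta=b$, this variance is the quantity in the definition of calm. So the lab fails to be calm with probability at most $N^{O(1)}\lambda^4$.

Next, let $s$ be uniform in $[\gamma,2\gamma]$ and let $Y,Y'\sim B(b)$ be independent. Define
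$$\phi(W)=\tfrac14\,\mathbb E\Big[\big|g(B(s)\cup W)-g(B(s))\big|+\big|g(B(s-b)\cup W\cup Y')-g(B(s-b)\cup W)\big|\Big].$$
The function $g$ ignores elements of $F_i$, so we work on $[n]\setminus F_i$. There $J\sim B(p')$ for some $p'\le5p$.

For $W=J\cup Y$, the two terms are martingale increments, from $s$ to $s+b+p'$ and from $s+p'$ to $s+p'+b$. Hence (5) gives $\mathbb E\phi(J\cup Y)\le N^{O(1)}\lambda^3$.

Apply Lemma 7.2 with $\Lambda=1/\lambda$. With probability $1-e^{-L}$ it gives $K\subseteq J$, of size at most a constant $m'$, such that $\mathbb E_Y\phi((J\setminus K)\cup Y)\le N^{O(1)}\lambda^3$.

Both $g(B(s))$ and $g(B(s)\cup(J\setminus K))$ are therefore close on average to $g(B(s)\cup(J\setminus K)\cup Y)$. So
$$\mathbb E_{s,B}\,\big|g(B(s)\cup(J\setminus K))-g(B(s))\big|\le N^{O(1)}\lambda^3 .$$
Now condition on $K\subseteq B(s)$, which has probability at least $(\gamma/2)^{m'}$ for every $s$. This gives
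$$\mathbb E_{s,B}\,\big|g(B(s)\cup J)-g(B(s)\cup K)\big|\le N^{O(1)}\lambda^3 .$$
Markov's inequality proves the claim.

Finally, condition on the transcript, the types, and the labels and sets $F_i$ of the labs in $U$. The pairs $(s_i,B_i)$ remain independent, with their original laws. Choose $k_0$ with $\lambda^{k_0}\le e^{-L}$. Any given $k_0$ labs then all fail with probability $O(e^{-L})$. Take a union bound over the subsets of $U$ and over $(c,t)$. ∎

### 7.4 Closed sets

A set $c\subseteq J$ with $|c|\le m$ is *closed at time $t$* if $\Phi_t(J)\le\lambda^2$ for every lab that is calm for $(c,t)$. This property is determined by $(x_t,y)$.

**Lemma 7.4.** With probability $1-O(\nu)$, there is no overflow and every $j\in J$ lies in a single set that is closed at all times.

*Proof.* Fix $i$ and $c$. For each calm time $t$, let
$$\mathcal W_t=\{K\subseteq[n]\setminus c:\Phi_t(K)>\lambda^2\}.$$
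We first cover all these families at once.

Fix $K$, and use the filtration generated by $x_t,F_i,\Pi_i,u_{\Pi_i}$. By Lemma 7.1(a),
$$\Phi_t(K)=\mathbb E_t\big|q(\Pi_i\cup(K\setminus c))\big|^2-|q(\Pi_i)|^2$$
is a difference of two submartingales with values in $[0,1]$. A predictable betting strategy with stakes in $\{0,1\}$ gains at most $1$ in expectation on such a process.

Doob's argument therefore bounds the conditional expectation of the number of future upcrossings of $[\lambda^2/2,\lambda^2]$ by $O(\lambda^{-2})$. By Lemma 4.4, the number of upcrossings, averaged over $K\sim B(b)$, is $O(N^2\lambda^{-2})$ except with probability $2e^{-N^2/2}$. A union bound makes this hold for all $i$ and $c$.

Split the calm times greedily into consecutive groups. Within a group, require that $B(b)\setminus c$ belongs to $\bigcup_t\mathcal W_t$ with probability at most $1/2$. At the start of a group, calmness gives $\Phi_t(K)\le\lambda^2/2$ with probability at least $7/8$. So $K\sim B(b)$ has an upcrossing between the starts of two consecutive groups with probability at least $3/8$. Hence there are $O(N^2\lambda^{-2})$ groups.

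Apply Fact 4.3 to each group and each lab, and let $\mathcal G_c$ be the union of the covers. Its members are nonempty and disjoint from $c$, and
$$\sum_{K\in\mathcal G_c}\big(b/O(N)\big)^{|K|}\le O(N^3\lambda^{-2}).$$
Since $p=\lambda^7b$, it follows that $\sum_{K\in\mathcal G_c}(O(p)/\lambda)^{|K|}\le1/2$. These covers depend only on the variables conditioned on in Lemma 7.1(b).

Start from $c=\{j\}$. While $|c|\le m$ and some member of $\mathcal G_c$ is contained in $J$, add that member to $c$. If the process ends with $|c|\le m$, then $c$ is closed at all times.

Otherwise $J$ contains a sequence of disjoint cover sets of total size at least $m$. By Lemma 7.1(b) and a union bound over sequences, this has probability at most $\lambda^m\sum_{l\ge1}2^{-l}=\lambda^m$. Sum over $j$. ∎

## 8 It is still ten!

Two active copies are *linked at time $t$* if no set closed at time $t$ contains exactly one of them. The equivalence classes are the *clusters* at time $t$.

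Let $\mathcal A$ be the event of Lemma 7.4. On $\mathcal A$, every cluster has size at most $m$, and at most $mn$ ordered pairs are ever linked.

Let $D$ be the set of copies of type $0$ that have no pinned qubit. We call these the *data* copies.

Contract each $M_{i,x_t}$ with its pinned labels, and trace out the remaining qubits of the inactive copies. This leaves a product operator $M'_t=\bigotimes_iM'_{i,t}$. Put $\mathbf R=\bigotimes_{a\in J}R_a(u_a)$, and let $R_e$ be the part of this product belonging to a set $e$ of copies.

Write $\langle\cdot\rangle_t$ for expectation in the state proportional to $\mathbf R^{1/2}M'_t\mathbf R^{1/2}$. On overflow, use the same definition with no labels. Fix a support $S\ne\emptyset$, and write $P_j$ for the Pauli $P$ on copy $j$.

### 8.1 Only low-degree observables leave a cluster

**Lemma 8.1.** There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le N^{O(1)}(r+1)n\nu$ such that the following holds on $\mathcal A$. For every time $t$ and every $j\in D$, there are Hermitian operators $A_{j,P}$ on the cluster of $j$ at time $t$ such that:

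1. $\sum_{P\in\mathcal P_S}\|A_{j,P}\|^2\le N^{O(1)}$.
2. $|\langle P_j\rangle_t-\langle A_{j,P}\rangle_t|\le\Delta$.
3. If $j,j'$ are not linked at time $t$, then $|\langle P_jP_{j'}\rangle_{t'}-\langle A_{j,P}A_{j',P}\rangle_{t'}|\le\Delta$ for $t'\in\{t,t+1\}$ with $t'\le r$.

*Proof.* **Construction.** Let $e$ be the cluster of $j$, and let $\bar\omega_i$ be the normalized marginal of $M'_{i,t}$ on $e$. On operators of $e$, define
$$\mathsf P_i(X)=I_i\otimes\operatorname{Tr}_i(\bar\omega_iX),\qquad\mathsf Q_i=\mathrm{id}-\mathsf P_i .$$
Let $k=mk_0+m+1$, and put
$$\mathsf L=\sum_{|U|<k}\ \prod_{i\in U}\mathsf Q_i\prod_{i\notin U}\mathsf P_i,\qquad A_{j,P}=R_e^{-1/2}\,\mathsf L(P_jR_e)\,R_e^{-1/2}.$$

**Norms.** There are $N^{O(1)}$ sets $U$. For each one, $\prod_{i\notin U}\mathsf P_i(P_jR_e)$ acts on at most $km$ qubits. Up to a constant, its squared norm is at most the sum of its squared expectations in products of Pauli eigenstates.

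Each such expectation is a scalar $\mathcal E(P)$ of the form (1), with $\mathcal E(I)\le2^m$. Lemma 2.1 now gives item 1, because $\|\mathsf Q_i\|\le2$ and $\|R_e^{-1}\|\le2^m$.

**The remainder.** Grouping terms by their first $k$ factors of type $\mathsf Q$ gives
$$\mathrm{id}-\mathsf L=\sum_{|U|=k}\ \prod_{i\in U}\mathsf Q_i\prod_{i\notin U,\ i<\max U}\mathsf P_i .\tag{6}$$
Label all qubits of the labs in $U$. For $i\in U$, let $\omega_{i,t'}(u)$ be the normalized operator on $e$ obtained by contracting $M'_{i,t'}$ with its labels on $J\setminus e$.

Let $X$ be Hermitian on $e$. Let $G$ be Hermitian on a set $e'\subseteq J\setminus e$ of at most $m$ copies. We claim that
$$\frac{\big|\operatorname{Tr}[M'_{t'}\,((\mathrm{id}-\mathsf L)X\otimes G\otimes R_{J\setminus(e\cup e')})]\big|}{\operatorname{Tr}[M'_{t'}\mathbf R]}\le O(\|X\|\|G\|)\sum_{|U|=k}\mathbb E\Big[\prod_{i\in U}\|\omega_{i,t'}(u)-\bar\omega_i\|_1\ \Big|\ x_{t'},y\Big].\tag{7}$$

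To see this, take one term of (6). Expand the operators outside $e$ over the labels of $U$, using (3). The maps $\mathsf P_i$ do not increase the norm of $X$. The adjoint of $\mathsf Q_i$ turns $\omega_{i,t'}(u)$ into $\omega_{i,t'}(u)-\bar\omega_i$. Also $\|G(u)\|\le6^{km}\|G\|$.

Bound the resulting operator on $e\cup e'$ by its norm times the identity. All other factors are positive. What remains is the weight (4) of $u$, with the operators on $e\cup e'$ replaced by identities. This is at most $2^{2m}$ times the true weight, which proves (7).

**The product in (7) is small.** Suppose $j$ lies in a set $c$ that is closed at time $t$. For each $a\in c\setminus e$, choose a closed set $c_a$ separating $a$ from $j$. By Lemma 7.3, outside an event of probability $O(\nu)$, all but $mk_0$ labs of $U$ are good for $c$ and for every $c_a$.

Take such a lab, and let $\mu=Q_{i,t}(\cdot\mid u_{\Pi_i})$. Let $c'$ be any of these closed sets, and let $K\subseteq J\setminus c'$ have bounded size. Then $\Phi_t(K)\le\lambda^2$ for $c'$. Every possible value of $u_K$ has probability at least $12^{-|K|}$. So conditioning on *any* such value changes the $\mu$-law of $u_{c'}$ by $O(\lambda)$.

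This has two consequences.

- By goodness, the law of $u_c$ given the labels on $\Pi_i\cup(J\setminus c)$ is within $O(\lambda)$ of its $\mu$-law.
- Under $\mu$, the law of $u_c$ factors up to $O(\lambda)$ across each split $(c\cap c_a,\ c\setminus c_a)$. It therefore factors up to $O(\lambda)$ across their common refinement, of which $e$ is a part.

Thus the law of $u_e$ given the labels on $\Pi_i\cup(J\setminus e)$ is within $O(\lambda)$ of its $\mu$-law. An operator on at most $m$ qubits is determined linearly by its label distribution. Hence $\|\omega_{i,t}(u)-\bar\omega_i\|_1=O(\lambda)$.

At time $t+1$, only the speaker's $\omega_i$ changes. Every factor in (7) is at most $2$, and at least $k-mk_0-1=m$ of them are $O(\lambda)$. So the product has expectation $O(\nu+\lambda^m)=O(\nu)$.

Let $\Delta$ be a sufficiently large $N^{O(1)}$ multiple of the sum in (7), summed over $t$, $t'$, and the data copies lying in a set closed at time $t$. Set $\Delta=0$ on overflow. Item 2 is (7) with $X=P_jR_e$ and $e'$ empty. For item 3, apply (7) once to each of the two disjoint clusters. ∎

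### 8.2 Fisher information upper bound

**Proposition 8.2.** Fix $\zeta,C_0>0$ and let $N$ be large. If $n,r\le d^{C_0}$ and $\|H_\theta\|_*\le d^{-27\zeta}$, then $\mathcal I_S(\theta)\le d^{27\zeta}n$ for every $S\ne\emptyset$.

*Proof.* Given the levels, each copy is a data copy with probability $p_0=pe^{-\sum_is_i}\ge p/2$. Giving the data copies the operator $I+H_\phi/p_0$ prepares $\rho_{\theta+\phi}$. Reveal $y$ and differentiate at $\phi=0$. This gives
$$\mathcal I_S(\theta)\le4p^{-2}\,\mathbb EF,\qquad F=\sum_{P\in\mathcal P_S}\Big(\sum_{j\in D}\langle P_j\rangle_r\Big)^2 .$$

For distinct $j,j'\in D$, put
$$Z^t_{jj'}=\sum_{P\in\mathcal P_S}\langle P_jP_{j'}\rangle_t .$$
Given $y$, this is a martingale starting at $0$, because the possible next POVM elements sum to the current one. Let $\tau=\tau_{jj'}$ be the first time the pair is linked, or $r$ if it never is. This is a stopping time, so
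$$\mathbb E\sum_{j\ne j'}Z^{\tau}_{jj'}=0.\tag{8}$$

Work on $\mathcal A$, and use the operators of Lemma 8.1 at time $r$. Variances are nonnegative, so
$$\Big\langle\sum_jA_{j,P}\Big\rangle_r^2\le\sum_{j,j'}\langle A_{j,P}A_{j',P}\rangle_r .$$
Sum over $P$. By item 1, the diagonal and the linked pairs contribute at most $N^{O(1)}n$. Items 2 and 3 then give
$$F\le\sum_{j,j'\text{ not linked at time }r}Z^r_{jj'}+N^{O(1)}(n+n^2d^2\Delta).\tag{9}$$

Compare this sum with $\sum_{j\ne j'}Z^\tau_{jj'}$. The pairs that are never linked contribute equally to both. There are at most $mn$ other pairs.

If a pair is not linked at time $t$, items 1 and 3 bound both $|Z^t|$ and $|Z^{t+1}|$ by $N^{O(1)}+d^2\Delta$. This applies to every term of (9). It also applies to $Z^\tau$: either $\tau=0$ and $Z^\tau=0$, or the pair is not linked at time $\tau-1$. Hence, on $\mathcal A$,
$$F-\sum_{j\ne j'}Z^\tau_{jj'}\le N^{O(1)}(n+n^2d^2\Delta).$$

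Outside $\mathcal A$, the left side is at most $2n^2d^2$. Take expectations, and use (8) together with $(r+1)n^3d^2\nu\le1$. We obtain $\mathbb EF\le N^{O(1)}n$. Since $p^{-2}=d^{26\zeta}$, the proposition follows. ∎

### 8.3 Putting things together

*Proof of Theorem 1.1.* We may assume $n\le10^N/\varepsilon^2$. Then $n$ and the number of rounds are at most $d^{C_0}$ for a constant $C_0$.

Fix any $0<\zeta\le\alpha/28$. For large $N$ we have $C_1\varepsilon\le d^{-27\zeta}$. Proposition 8.2 and Lemma 5.1 give
$$n\ge c\,d^{-27\zeta}\,\frac{10^N}{\varepsilon^2}.$$
Since $\zeta$ can be arbitrarily small, $n\ge10^{N-o(N)}/\varepsilon^2$. ∎
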